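# Deterministic Near-Linear Attention in Three Dimensions by Repeated Rounding

Claude

*Autonomous unpublished manuscript*

## Abstract

Softmax attention answers a query with an average of $n$ scalar values, weighted by the exponentials of its inner products with $n$ keys. We give a short proof that, in three dimensions, $n$ queries can be answered deterministically in $n\,\mathrm{poly}(\log n)$ time on a RAM with $O(\log n)$-bit words. Inputs are logarithmic-bit rationals, coordinates have magnitude at most $n^{10}$, values lie in $[-1,1]$, and every answer has additive error at most $n^{-10}$. This implies Mausberg's randomised $n\,2^{O(\sqrt{\log n})}$ bound and matches, up to logarithmic factors, the expected three-dimensional bound of Huang and Chen. After the keys are preprocessed, each query takes $\mathrm{poly}(\log n)$ time.

For any $m$ keys, a query can be rounded to one of $m\,\mathrm{poly}(\log n)$ points while nearly preserving how far each key scores below the maximum. We place the keys in a balanced binary tree and store one moment vector for each rounded query at each node. Each vector is the sum of at most two vectors stored at the children. The only imported algorithms are three-dimensional halfspace intersection and planar point location.

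## 1 Introduction

Fix keys $k_1,\dots,k_n\in\mathbb R^3$ and values $v_1,\dots,v_n\in[-1,1]$. The softmax attention of a query $q\in\mathbb R^3$ is

$$y(q)=\frac{\sum_{j=1}^n e^{\langle q,k_j\rangle}v_j}{\sum_{j=1}^n e^{\langle q,k_j\rangle}}.\tag{1}$$

Evaluating (1) term by term for $n$ queries takes quadratic time. At inverse-polynomial accuracy, only the keys that score within $O(\log n)$ of the maximum matter, and on those keys the exponential is close to a polynomial of low degree. The task is to sum monomials over these keys without listing them. We show that one bottom-up pass through a binary tree prepares enough sums for all queries.

**▶ Theorem 1.1 (Deterministic three-dimensional attention).** *Let $n\ge2$. Suppose that keys and queries lie in $[-n^{10},n^{10}]^3$, that values lie in $[-1,1]$, and that every entry is a rational encoded in at most $40\lceil\log_2 n\rceil$ bits. A uniform deterministic algorithm on a RAM with $O(\log n)$-bit words preprocesses the $n$ keys and values in $n\,\mathrm{poly}(\log n)$ word operations. Given any query $q$, it then uses $\mathrm{poly}(\log n)$ word operations to return $\hat y(q)$ with*

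$$|\hat y(q)-y(q)|\le n^{-10}.$$

*In particular, it answers $n$ queries in $n\,\mathrm{poly}(\log n)$ word operations in the worst case.*

Since $\mathrm{poly}(\log n)\le 2^{O(\sqrt{\log n})}$ and the algorithm never fails, this contains the main theorem of Mausberg [9, Theorem 1.1]. As $n$ answers must be written, it also gives the optimal time exponent $\alpha(3)=1$ for this problem.

**Previous work.** Gupta, Huang, Saha, Xu, and Ye [6, Theorem 1.1] obtain time $\tilde O(n^{2-1/d})$ in fixed dimension $d$ at these parameters. Building on the polynomial method of Alman and Song [3], they discard low-scoring keys and evaluate the remaining monomial sums by range searching. Our numerical step follows theirs.

Mausberg [9] reaches randomised time $n\,2^{O(\sqrt{\log n})}$ for $d=3$, and that proof is the closest to ours. It works with the hull of a random sample. Keys that conflict with a query's cone in this hull are passed to a recursive call. Controlling them takes a perturbation into general position, a triangulation of bounded degree, and expectation and tail estimates for conflict lists. We borrow three ideas from [9]: summing over an enlarged cap, rounding the nonnegative coefficients of a query in a simplicial cone, and dropping a group of keys whose maximum is too low.

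Independently of [9], Huang and Chen [7, Theorem 1.1] give a Las Vegas algorithm with expected time $\tilde O(n^{2-2/(\lfloor d/2\rfloor+1)})$ for every fixed $d\ge2$. For $d=2$ their algorithm is deterministic and supports online queries. For $d=3$ they reduce to that planar algorithm by interpolating in the temperature and forming blocks from random prefixes and their conflict sets. Scaling queries to the faces of a cube and triangulating an upper envelope there, as in Section 3, also appears in their proof. We know of no earlier deterministic or online near-linear algorithm for $d=3$ at these parameters.

Allowing a factor $1+1/\log n$ of loss at each level of a tree is familiar from merge-and-reduce constructions [1, 4]. Alternately halving one side of a matrix and shrinking the other recalls the matrix searching of Aggarwal et al. [2].

**Why rounding is enough.** The *deficit* of a key is the maximum score minus its own score. For $m$ keys, query space splits into $O(m)$ simplicial cones, each with a fixed maximising key. Inside a cone, every deficit is a nonnegative combination of its values at the three generators. Rounding the three coefficients therefore changes all deficits by only a small factor, apart from a small additive term. We use the cones of all $m$ keys rather than those of a sample, so no key is exceptional.

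This leaves $m\,\mathrm{poly}(\log n)$ rounded queries, and scanning the keys for each of them would still be quadratic. The new step is to hand each rounded query to the two halves of the key set, where it is *rounded again* and answered from a table. With ratio $1+1/\log n$, all the roundings together lose only a constant factor. Rounding merely decides which keys are summed. The final polynomial is evaluated at the true query, so accuracy does not suffer.

## 2 From moment sums to attention

Write $\tilde O(\cdot)$ for bounds that omit a factor $\mathrm{poly}(\log n)$. All arithmetic is exact, and an operation on $\tilde O(1)$-bit rationals costs $\tilde O(1)$ word operations. Set

$$\ell=\lceil\log_2 n\rceil,\qquad B=n^{10},\qquad T=15\ell,\qquad W=3\ell(T+1),\qquad g=6W,$$

and let $C=[-B,B]^3$.

**▶ Lemma 2.1 (Common denominator).** *Truncate each key coordinate and each value towards zero to a multiple of $n^{-30}$. The magnitude bounds still hold, and for every $q\in C$ the number $y(q)$ moves by at most $n^{-10}/4$.*

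The proof is in Appendix A. From now on, keys and values are the truncated ones. For a nonempty index set $K\subseteq[n]$ and $j\in K$, put

$$h_K(q)=\max_{i\in K}\langle q,k_i\rangle,\qquad \Delta_K(q,j)=h_K(q)-\langle q,k_j\rangle\ge0 .$$

We omit the subscript when $K=[n]$. The *moment vector* of key $j$ is

$$w_j=\big(k_j^\beta,\ v_jk_j^\beta\big)_{\beta\in\mathbb N^3,\ |\beta|<g},$$

where $k^\beta$ is the monomial with exponent vector $\beta$. It has $O(g^3)$ entries, each a multiple of $n^{-30g}$ of magnitude at most $B^g$. Thus the sum of the $w_j$ over any index set occupies $\tilde O(1)$ bits.

**▶ Lemma 2.2 (Answer from an enlarged cap).** *Let $q$ be a query as in Theorem 1.1, and suppose that*

$$\{j:\Delta(q,j)\le T\}\ \subseteq\ S\ \subseteq\ \{j:\Delta(q,j)\le W\}.\tag{2}$$

*From $q$, $h(q)$, and $\sum_{j\in S}w_j$, a number within $n^{-10}/2$ of $y(q)$ can be computed in time $\tilde O(1)$.*

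Appendix B proves this by replacing the exponential with its Taylor polynomial.

## 3 Rounding a query in a simplicial cone

We use two classical deterministic algorithms. The intersection of $m$ halfspaces in $\mathbb R^3$ can be constructed in $O(m\log m)$ steps [10]. A planar straight-line subdivision with $m$ edges can be preprocessed in $O(m\log m)$ steps so that a cell containing a given point is found in $O(\log m)$ steps [8]. Their arithmetic consists of evaluating and comparing expressions of bounded degree in the input. General position is not required, since ties can be resolved symbolically in the standard way [5].

**▶ Lemma 3.1 (Triangles with a fixed maximiser).** *For $|K|=m$, the surface of $[-1,1]^3$ can be cut in time $\tilde O(m)$ into $O(m)$ triangles, each labelled by a key of $K$ that attains $h_K$ on the whole triangle. The corners have $O(\ell)$-bit coordinates. A triangle containing a given surface point with $\tilde O(1)$-bit coordinates can be found in time $\tilde O(1)$.*

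**Proof.** On each of the six square faces, $h_K$ is the maximum of $m$ affine functions of two variables. The region over the square and above all their graphs is an intersection of $m+4$ halfspaces. Construct it; by Euler's formula it has $O(m)$ edges. Its lower facets project to convex polygons that tile the square, each with a fixed maximiser. Cut these polygons along diagonals and preprocess the triangles for point location. Each corner is determined by three of the $m+4$ planes, which gives the bit bound. ◀

Let $\rho=1+1/\ell$, so that $2\le\rho^\ell<3$.

**▶ Lemma 3.2 (Query rounding).** *For $|K|=m$, one can construct in time $\tilde O(m)$ a list $N_K$ of $\tilde O(m)$ points of $C$, with $O(\ell^3)$-bit coordinates, and a map $r_K$ from the rational points of $C$ to $N_K$ such that*

$$\Delta_K(r_K(q),j)\ \le\ \Delta_K(q,j)\ \le\ \rho\,\Delta_K(r_K(q),j)+1\qquad\text{for all }j\in K.\tag{3}$$

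*If $q$ has $\tilde O(1)$-bit coordinates, then $h_K(q)$ and the position of $r_K(q)$ in the list can be computed in time $\tilde O(1)$.*

**Proof.** Consider a triangle $u_1u_2u_3$ from Lemma 3.1. Its label maximises the score at each corner, and hence at every nonnegative combination of the corners. Therefore

$$\Delta_K\Big(\sum_{a=1}^3\mu_au_a,\ j\Big)=\sum_{a=1}^3\mu_a\,\Delta_K(u_a,j)\qquad(\mu_1,\mu_2,\mu_3\ge0).\tag{4}$$

Here $0\le\Delta_K(u_a,j)\le6B$.

Let $G$ consist of $0$ and those numbers $\rho^t/(18B)$, $t=0,1,2,\dots$, that are at most $B$. Since $\rho^\ell\ge2$, this set has $O(\ell^2)$ elements, each with $O(\ell^3)$ bits. For every triangle and every $\mu\in G^3$ with $\sum_a\mu_a\le B$, put the point $\sum_a\mu_au_a$ in $N_K$, indexed by the triangle and $\mu$. These $O(m\ell^6)$ points all lie in $C$.

Given $q\ne0$, find a triangle containing $q/\|q\|_\infty$. Its label gives $h_K(q)$. Barycentric coordinates give

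$$q=\sum_a\lambda_au_a,\qquad \lambda_a\ge0,\qquad \sum_a\lambda_a=\|q\|_\infty\le B.$$

For $q=0$, take the first triangle and $\lambda=0$. Round each $\lambda_a$ down to the nearest $\mu_a\in G$, and set $r_K(q)=\sum_a\mu_au_a\in N_K$. Then

$$\mu_a\le\lambda_a\le\rho\mu_a+\frac1{18B}.$$

Multiply by $\Delta_K(u_a,j)$, sum over $a$, and apply (4) to both $\lambda$ and $\mu$. The additive term is at most $3\cdot6B/(18B)=1$, which proves (3). ◀

## 4 Repeated rounding selects a narrow cap

Split $[n]$ recursively into two intervals of nearly equal size, down to singletons. This gives a binary tree of height $\ell$ whose nodes are index sets. Apply Lemma 3.2 at every node.

For a node $K$ and a rational $q\in C$, we define a *selected set* $S_K(q)\subseteq K$. It is used only in the analysis. At a leaf, $S_K(q)=K$. At any other node, put $p=r_K(q)$ and

$$S_K(q)=\bigcup_{\substack{L\text{ child of }K\\ h_K(p)-h_L(p)\le T}}S_L(p).\tag{5}$$

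Thus we round the query and pass it to each child whose maximum is within $T$ of the parent's.

**▶ Lemma 4.1 (Selected sets are enlarged caps).** *For every node $K$ and rational $q\in C$,*

$$\{j\in K:\Delta_K(q,j)\le T\}\ \subseteq\ S_K(q)\ \subseteq\ \{j\in K:\Delta_K(q,j)\le W\}.$$

**Proof.** Let $W_t=t\rho^t(T+1)$. These numbers increase with $t$, and $W_\ell\le W$. We prove by induction that the inclusions hold with $W_t$ in place of $W$ whenever $K$ has height at most $t$. At a leaf the only deficit is zero, so both hold.

Otherwise, let $p=r_K(q)$, take $j\in K$, and let $L$ be the child containing $j$. Then

$$\Delta_K(p,j)=\big(h_K(p)-h_L(p)\big)+\Delta_L(p,j),\tag{6}$$

and both terms on the right are nonnegative.

Suppose that $\Delta_K(q,j)\le T$. By (3), the left side of (6) is at most $T$, so each term on the right is at most $T$. Hence $L$ occurs in (5), and $j\in S_L(p)$ by induction. Therefore $j\in S_K(q)$.

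Conversely, suppose that $j\in S_K(q)$. The first term in (6) is at most $T$ by (5), and the second is at most $W_{t-1}$ by induction. Now (3) gives

$$\Delta_K(q,j)\le\rho(T+W_{t-1})+1\le\rho(T+1)+(t-1)\rho^t(T+1)\le W_t.\qquad◀$$

## 5 The tables and the proof of the theorem

Each node $K$ stores a vector $M_K[p]$ for every $p\in N_K$. At a leaf $\{j\}$, all these vectors equal $w_j$. The other tables are filled from the bottom up by the rule

$$M_K[p]=\sum_{\substack{L\text{ child of }K\\ h_K(p)-h_L(p)\le T}}M_L[r_L(p)].\tag{7}$$

To answer a query $q$, compute $h(q)$ and $r(q)$ at the root, read $M[r(q)]$, and apply Lemma 2.2.

**Proof of Theorem 1.1.** The two children of a node are disjoint. Comparing (7) with (5) therefore shows, by induction on height, that

$$M_K[r_K(q)]=\sum_{j\in S_K(q)}w_j$$

for every node $K$ and rational $q\in C$. At the root, Lemma 4.1 says that the selected set satisfies (2). By Lemmas 2.1 and 2.2, the answer differs from the attention of the original input by at most $n^{-10}/4+n^{-10}/2<n^{-10}$.

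The sizes of all nodes add up to at most $n(\ell+1)$. So Lemma 3.2 is applied throughout the tree in time $\tilde O(n)$, and the tables have $\tilde O(n)$ entries in total. One entry takes three calls to the query procedure of Lemma 3.2, at $K$ and its two children, and at most one vector addition.

Bit lengths do not grow along the tree. Each list $N_K$ is built directly from the keys and has $O(\ell^3)$-bit coordinates, and each table entry is a sum of the $w_j$ over an index set. An entry therefore costs $\tilde O(1)$ word operations, and preprocessing costs $\tilde O(n)$. A query uses Lemma 3.2 once, reads one entry, and uses Lemma 2.2 once, for a total of $\tilde O(1)$ word operations. ◀

## 6 Scope and limitations

The dimension matters only in Lemma 3.1, where Euler's formula gives a linear number of triangles and the classical algorithms build and search them quickly. Those algorithms find maxima only; all summation is done by (7). The proof in [9] avoids them by using brute force on small samples, and pays for this with the conflict analysis.

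In dimension four and above, the envelope can have superlinear size. Our argument then gives no near-linear bound, and it does not recover the higher-dimensional results of [7]. Even for $d=3$ the result is asymptotic: we have made no attempt to reduce the power of $\log n$, which is large.

## A Truncating the keys and values

**Proof of Lemma 2.1.** Truncation towards zero does not increase magnitudes. For $q\in C$, it changes each score by at most $\sigma=3Bn^{-30}=3n^{-20}$. Each normalised weight in (1) is therefore multiplied by a factor between $e^{-2\sigma}$ and $e^{2\sigma}$. These weights sum to one, so their absolute changes sum to at most $e^{2\sigma}-1\le4\sigma$. The values lie in $[-1,1]$ and move by at most $n^{-30}$. Hence $y(q)$ moves by at most

$$4\sigma+n^{-30}\le13n^{-20}\le n^{-10}/4.\qquad◀$$

## B Evaluating the Taylor polynomial

**Proof of Lemma 2.2.** Let $P(z)=\sum_{s<g}(-z)^s/s!$. For $0\le z\le W$, the Lagrange remainder and $g!\ge(g/e)^g$ give

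$$|e^{-z}-P(z)|\le\frac{W^g}{g!}\le(e/6)^g\le2^{-T}\le n^{-15}.$$

Put $a_j=e^{-\Delta(q,j)}$. Put $\hat a_j=P(\Delta(q,j))$ for $j\in S$, and $\hat a_j=0$ otherwise. By (2), a key in $S$ has deficit at most $W$, and a key outside $S$ has $a_j\le e^{-T}\le n^{-15}$. Thus $|\hat a_j-a_j|\le n^{-15}$ for every $j$.

A maximising key has $a_j=1$, so $\sum_j\hat a_j\ge1-n^{-14}\ge1/2$. Write $y=y(q)$. Since $\sum_ja_j(v_j-y)=0$ and $|v_j-y|\le2$,

$$\left|\frac{\sum_j\hat a_jv_j}{\sum_j\hat a_j}-y\right|=\frac{\big|\sum_j(\hat a_j-a_j)(v_j-y)\big|}{\sum_j\hat a_j}\le4n^{-14}\le n^{-10}/4.$$

To compute this quotient, let $b$ be an $O(\ell)$-bit common denominator of $h(q)$ and the coordinates of $q$. Multiply out

$$g!\,b^g\,P\big(h(q)-\langle q,x\rangle\big)=\sum_{|\beta|<g}c_\beta x^\beta .$$

The $O(g^3)$ coefficients $c_\beta$ are integers with $O(g\ell)$ bits, and the expansion takes time $\tilde O(1)$. The quotient equals

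$$\frac{\sum_\beta c_\beta\sum_{j\in S}v_jk_j^\beta}{\sum_\beta c_\beta\sum_{j\in S}k_j^\beta},$$

and the inner sums are the entries of $\sum_{j\in S}w_j$. Evaluate it exactly and round it to a multiple of $n^{-30}$. The total error is at most $n^{-10}/4+n^{-30}\le n^{-10}/2$. ◀
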